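# Erasing Watermarks from Game Solvers via Expected Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

A watermark on a game-playing agent exposes cheating or theft only if it resists removal. Kim and Sandholm asked whether an attacker can use expected utilities to bypass such a watermark, and whether watermarking can be lossless. We show that, in two-player zero-sum games, removability depends on whether the attacker can choose the beliefs at which the agent is consulted.

a) If the agent is $\epsilon$-accurate at every public belief state, one attack works against every watermarking scheme. For any $\tau$ exceeding $\epsilon$ by a factor polynomial in the game's depth and width, it plays with exploitability at most $\tau$, at a cost polynomial in the depth, the width, and $1/\tau$. Reliably detecting it at false positive rate $\alpha$ takes at least $(\tau/\epsilon)^2\log(1/\alpha)$ plays, up to a factor polynomial in the depth, the width, and $\log(1/\tau)$. When $\epsilon=0$, the watermark leaves no trace.

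b) Against attackers with a bounded number of queries, this number of plays is tight in the worst case, up to polylogarithmic factors.

c) If the agent is one fixed sequential equilibrium, there are games with a single hidden bit in which removing a lossless watermark requires querying a constant fraction of the game, even given the key and access to every expected utility.

## Introduction

As AI systems become easier to copy and misuse, their owners need ways to recognize them from their behavior. Watermarking does this for language models by biasing their output according to a secret key (Kirchenbauer et al. 2023).

The same need arises in games. A platform wants to know whether a player is consulting a chess engine or a poker solver, and a developer wants to know whether a rival's agent is built on stolen software. In both cases the offender controls the software and can process its advice before acting.

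Kim, Fang, and Sandholm (2026) introduced watermarks for perfect-information games. Kim and Sandholm (2026) extended them to imperfect information through perturbed regret minimization. They left open whether a watermark can be lossless, and whether an attacker can bypass one using the agent's expected utilities. They expected such an attack to require an advance in equilibrium finding, since expected utilities do not tell a player how to mix.

In this paper, we separate two kinds of stolen agent. A *solver* accepts a position and beliefs about the private information, as chess engines and poker solvers do. A *fixed profile* answers only under its own beliefs.

For solvers, we give an attack that we call *laundering*. It reduces each answer to a coin flip whose bias is approximately the value of a subgame, and reconstructs safe play from these coins alone. The value of a zero-sum game does not depend on which equilibrium was chosen, so only the solver's errors can carry the key. Without private information, a subgame-perfect profile is already a solver, and the attack applies to it too.

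For fixed profiles, private information changes the answer. Beliefs after an unexpected move can be chosen by the key at no cost, and undoing that choice can be as expensive as solving the game.

## Notation and Background

In this section, we define our model and review earlier work on watermarks and their removal.

### Games with Public States

We consider finite two-player zero-sum (2p0s) games with perfect recall, organized by public information (cf. Kovařík et al. 2022). The *public states* form a tree of depth at most $H$. At public state $s$, Players 1 and 2 have *private states* $i\in I_s$ and $j\in J_s$, which are their information sets. Both sets are singletons at the root.

At a nonterminal state, the players choose actions $a\in A(i)$ and $b\in A(j)$. A player who is not to move has one action. Chance then draws a child $t$ of $s$ and private states $i'\in I_t$, $j'\in J_t$. Each $i'$ can arise from only one *parent sequence* $\pi(i')=(i,a)$, and likewise for $j'$. A terminal triple $(s,i,j)$ pays Player 1 an amount $u\in[-1,1]$. We write $c(i,j)$ for the product of the chance probabilities leading to $(s,i,j)$.

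The *width* $K\ge2$ bounds, for each player and each $s$, both the number of pairs of a private state and an action at $s$ and the total number of private states at the children of $s$. A game can be exponentially large in $H$ even when $K=2$.

The *exploitability* of a strategy of Player 1 is the game's value minus the strategy's worst-case expected payoff. An agent has exploitability at most $\tau$, for a given game and key, if this holds in each play conditional on the earlier plays. A profile is an *$\epsilon$-Nash equilibrium ($\epsilon$-NE)* if neither player gains more than $\epsilon$ by deviating.

### Solvers and Evaluators

A *public belief state* $(s,p,q)$ consists of a public state and nonnegative *ranges* $p\in\mathbb R^{I_s}$ and $q\in\mathbb R^{J_s}$. Put
$$m_j(p)=\sum_i p_i\,c(i,j),$$
and call $\langle m(p),q\rangle$ the *mass*. If the mass is positive, the associated subgame starts at $(s,i,j)$ with probability proportional to $p_iq_jc(i,j)$. Its value is $\operatorname{val}(s,p,q)$.

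An *$\epsilon$-evaluator* takes any public belief state of positive mass and returns a number in $[-1,1]$. Conditional on the key and on everything before the call, the mean of this number must be within $\epsilon$ of the value. The evaluator may otherwise be randomized, stateful, and adversarial.

An *$\epsilon$-solver* returns an $\epsilon$-NE of any such subgame. The expected utility of an $\epsilon$-NE is within $\epsilon$ of the value, so a solver that reports it is an $\epsilon$-evaluator. If the solver reports only moves, the payoff of one simulated self-play gives an $\epsilon$-evaluator.

### Watermarking Game-Playing Agents

A watermarking scheme draws a key, independently of the game, and releases an agent that depends on it. A *detector* knows the game and the key and observes $n$ plays of a suspect, whom we take to be Player 1. It may play adaptively as Player 2 and see all private states afterward.

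The detector is *$\alpha$-sound* if it flags every key-independent agent with probability at most $\alpha$. This is the null hypothesis behind the z-tests in both earlier papers. The *thief* runs the released agent offline, so the agent cannot contact the detector.

Perturbed regret minimization, run on whichever subgame it is given, is an $\epsilon$-solver, with $\epsilon$ bounded by Kim and Sandholm (2026, Theorem 1). We call a watermarked solver *lossless* if it is a $0$-solver.

### Shortcomings in the Literature

Two gaps motivate our work. First, the general removal attack of Zhang et al. (2024) assumes a quality oracle and a rapidly mixing way to modify outputs. In a large game, even measuring exploitability is infeasible. Goldwasser et al. (2025) remove backdoors by reconstructing a canonical function from black-box queries. We share that aim, but their methods need Fourier or polynomial structure.

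Second, preserving quality does not imply resisting removal. Watermarks placed in the sampling randomness (Christ, Gunn, and Zamir 2024; Huang et al. 2026; Gao et al. 2026) disappear if the thief reads the action probabilities and samples afresh. Christ et al. (2024) prove unremovability for model weights, but through a lossy perturbation. We know of no earlier removal guarantee for a watermark on an exact equilibrium.

## Laundering a Watermarked Solver

Our agent maintains its own range and a payoff guarantee against each private state of the opponent. This bookkeeping comes from De Meyer's (1996) dual game and from safe re-solving (Burch, Johanson, and Bowling 2014; Moravčík et al. 2017).

Re-solving methods, including ReBeL (Brown et al. 2020), consume a *vector* of values, one per private state. Such vectors need not be unique and can themselves carry a lossless watermark. We use only noisy scalar values.

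### Playing from Scalar Values

For a continuation strategy $\sigma$ of Player 1 at $s$, define
$$g_j(p,\sigma)=\min_{\sigma_2}\sum_i p_i\,c(i,j)\,\mathbb E[u\mid s,i,j,\sigma,\sigma_2].$$
A vector $v\in\mathbb R^{J_s}$ is *attainable* at $(s,p)$ if $g(p,\sigma)\ge v$ for some $\sigma$. Let $V_s(p,q)$ be the mass times $\operatorname{val}(s,p,q)$, or zero if the mass is zero.

Suppose the agent holds $(p,v)$ at $s$, and abbreviate $m_j=m_j(p)$. Private states with $m_j=0$ cannot occur. We omit them and their successors, which receive guarantee zero. For each remaining successor $j'$ with $\pi(j')=(j,b)$, put $\mu_{j'}=m_j$, and let $t(j')$ be its public state.

The agent chooses action probabilities $x(a\mid i)$ and a number $y_{j'}\in[-1,1]$ for each successor. Its next range is $p^x_{i'}=p_i\,x(a\mid i)$, where $\pi(i')=(i,a)$. Define
$$W_t(x,y)=\min_{\lambda}\big[V_t(p^x,\lambda/\mu)-\langle y,\lambda\rangle\big],$$
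$$\Phi(x,y)=\min_{j,b}\Big[\sum_{j':\,\pi(j')=(j,b)}\big(y_{j'}+W_{t(j')}(x,y)\big)-\frac{v_j}{m_j}\Big].$$
Here $\lambda$ ranges over distributions on the remaining states of $J_t$, and division is coordinatewise. The quantity $W_t$ is the slack in the guarantees proposed for child $t$. The quantity $\Phi$ measures how well the new guarantees cover the old ones.

**Algorithm 1: Laundering.**

*Input:* an evaluator and $\tau\in(0,1)$. Put $\Lambda=300(2K)^5$ and $\eta=\tau/(8HK\Lambda^2)$. The sample size $N$ is fixed in Appendix A.3.

*Estimate$(s,p,q)$:*

1. If the mass is zero, return zero. Otherwise call the evaluator $N$ times.
2. Replace each answer $e$ by a coin that is $+1$ with probability $1/2+e/4$ and $-1$ otherwise.
3. Return the mass times twice the average coin.

*At the start of a play:* set $p=1$ and $v=\text{Estimate}(\text{root},1,1)-\eta$.

*At each nonterminal public state:*

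1. Maximize $\Phi$ using Proposition 1 below, obtaining $(x,y)$. Compute each required $W_t$ by applying Proposition 1 to Estimate.
2. In the same way, compute estimates $\widehat W_t$ of $W_t(x,y)$. Set $v'_{j'}=\mu_{j'}(y_{j'}+\widehat W_{t(j')}-\Lambda\eta)$.
3. In the true private state $i$, play according to $x(\cdot\mid i)$. At the next public state, continue with $(p^x,v')$.

### Analysis

Proofs appear in Appendix A. We count real arithmetic operations at unit cost. The optimization routine is a version of the pyramid method of Nemirovski and Yudin (1983; see also Agarwal et al. 2013). We include a proof because we need an error bound linear in the noise.

**Proposition 1.** *Let $d\ge2$, and let $P\subseteq[-1,1]^d$ be a polytope with $O(d)$ given inequalities and volume at least $d^{-d}$. Let $f$ be convex on $P$ with $\max f-\min f\le R$, and let $0<\eta\le R$. There is a deterministic procedure that makes $O(d^7\log(2dR/\eta))$ evaluations and polynomially many other operations, whatever answers it receives. If every answer is within $\eta$ of $f$, it returns a point whose true and observed values are both within $300d^5\eta$ of $\min f$.*

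Our domains are products of simplices and intervals. They meet these conditions with $d=2K$ after dropping one coordinate per simplex and adding dummy coordinates.

Next, we show that each move nearly preserves the guarantees.

**Proposition 2.** *Suppose $v$ is attainable at $(s,p)$ and every call to Estimate at $s$ has error at most $\eta$. Then $v'$ is attainable at $(t,p^x)$ for each child $t$, and for all $j,b$,*
$$\sum_{j':\,\pi(j')=(j,b)}v'_{j'}\ \ge\ v_j-\frac{\tau}{4H}\,m_j.$$

**Remark 1.** The loss is proportional to $m_j$. It therefore accumulates with the depth of the game, regardless of the number of public states.

Combining the propositions gives our main result.

**Theorem 1.** *Consider a 2p0s game of depth $H$ and width $K$, and let $\tau\in(0,1)$. There is $Q=\operatorname{poly}(H,K,\log(2/\tau))/\tau^2$ such that, for every $\epsilon$-evaluator with $\epsilon\le\eta/2=\tau/\operatorname{poly}(H,K)$, Algorithm 1*

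*a) uses at most $Q$ evaluator calls and $\operatorname{poly}(H,K,1/\tau)$ other operations per play;*

*b) has exploitability at most $\tau$; and*

*c) is flagged by any $\alpha$-sound detector after $n$ plays with probability at most*
$$\alpha+\sqrt{\alpha\left(e^{nQ\epsilon^2/3}-1\right)}.$$

For $\alpha\le1/100$, detection with probability $1/2$ thus requires $n\ge3\ln(1/\alpha)/(2Q\epsilon^2)$.

**Corollary 1.** *After a lossless solver is laundered, no $\alpha$-sound detector flags it with probability above $\alpha$, however many plays it observes. If the solver reports exact expected utilities, $\operatorname{poly}(H,K,\log(2/\tau))$ calls per play suffice.*

**Corollary 2.** *If every $I_s$ and $J_s$ is a singleton, Theorem 1 applies to any fixed profile that is an $\epsilon$-NE in every subgame. The thief needs only sampled moves from that profile.*

**Remark 2.** Corollary 2 covers perfect-information games with chance, and simultaneous-move games whose moves are revealed after each round.

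### Detecting the Laundered Agent

We now show that Theorem 1 has the right dependence on $\tau/\epsilon$ and $\alpha$. An unbounded thief could simply solve the game, so we count queries.

A *query* names a node of the game tree. It returns the payoff or chance probabilities there, the released agent's action probabilities, and the expected utility that the agent assigns to each action. Other computation is free. A thief *escapes with loss $\tau$* if it has exploitability at most $\tau$ for the drawn game and key and is not flagged.

**Theorem 2.** *Let $0<\epsilon\le\tau\le1/120$, $\alpha\in(0,1/2]$, and $T\ge1$. For some $n=O((\tau/\epsilon)^2\log(1/\alpha))$, there is a distribution over perfect-information games of width $2$ and depth $O(\log(1/\epsilon)\log((T+n)/\epsilon))$, with a watermarked $\epsilon$-solver and an $\alpha$-sound detector using $n$ plays, such that the following holds. Any thief who is not given the key and makes at most $T$ queries escapes with loss $\tau$ with probability at most $1/10$.*

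**Remark 3.** On these games, whenever both theorems apply, their bounds on the number of plays agree up to factors polylogarithmic in $T$, $n$, and $1/\epsilon$. The difficulty in Theorem 2 is that a thief can often measure and correct a solver's errors by searching with it. Our construction hides the errors while keeping the solver accurate at every node.

## Lossless Watermarks in Off-Path Beliefs

Corollary 2 suggests that an agent playing optimally from every information set cannot keep a lossless watermark. This fails as soon as one bit is hidden.

A *sequential equilibrium* (Kreps and Wilson 1982) is optimal at every information set, under beliefs obtained as limits from vanishing trembles. We let the key choose the trembles. In this section, queries reveal expected utilities conditional on the node as well as on its information set.

**Theorem 3.** *Let $\alpha\in(0,1/2]$, $n=\lceil512\ln(1/\alpha)\rceil$, and let $M\ge2^{13}$ be a power of two. There is a distribution over 2p0s games with $\Theta(nM)$ nodes, depth $O(\log M)$, and width $O(n)$, whose only private information is one bit held by Player 2, and a watermark such that*

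*a) for every key, the released agent is an exact sequential equilibrium;*

*b) the detector is $\alpha$-sound, plays $n$ times as Player 2, and uses only public moves; and*

*c) a thief who is given the key, the complete profile, and the beliefs, and who makes at most $nM/2^{13}$ queries, escapes with loss $1/6$ with probability at most $1/10$.*

**Remark 4.** With $O(nM)$ queries, anyone can read the game and solve it. Thus, stealing the agent saves an undetected thief at most a constant factor over reading the whole game. The off-path probes resemble trigger sets (Adi et al. 2018). The use of two independent solutions, only one of which is revealed, follows an idea of Feige and Shamir (1990).

The same mechanism works with independent random payoffs, where removal still takes a number of queries exponential in the depth.

In the *Gaussian challenge game*, Player 2 privately sees a fair bit $\theta$. She either stops, paying Player 1 the amount $1/4$, or names a challenge $c\in[n]$. Player 1 then picks one of $M$ cells by binary moves. Cell $m$ pays him $G(c,m,\theta)$, where these payoffs are independent centered Gaussians of variance $1/(2\ln M)$. For this example only, payoffs may leave $[-1,1]$.

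**Proposition 3.** *Fix $\alpha\in(0,1/2]$. For some $n=O(\log(1/\alpha))$, the Gaussian challenge game has a watermark and an $\alpha$-sound detector using $n$ plays with the following properties as $M\to\infty$. With probability $1-o(1)$, the released agent is a sequential equilibrium. A thief who is given the key and the profile and makes at most $M^{1/2000}$ queries escapes with loss $1/8$ with probability at most $1/10+o(1)$.*

## Discussion

We now consider the scope of these results.

### Attacking the Watermark in Practice

Theorem 1 limits what any scheme can guarantee, but its polynomial in $K$ is far too large for poker. Its parameter $\epsilon$ includes the solver's ordinary error as well as the cost of the watermark. It also requires accuracy at every belief, which a value network may lack.

The theorem concerns evidence of a particular key. A platform can still suspect a player for being too strong, although that does not identify whose software was used.

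### Can a Lossless Watermark Survive?

It cannot survive in a solver, against a thief who accepts a small loss and polynomial overhead. It can survive in a fixed profile. By Theorem 3, a profile's own expected utilities are insufficient for removal in general. By Theorem 1, expected utilities at chosen beliefs are sufficient. An owner who lets users enter their own ranges therefore gives up a real protection.

Our unremovability results are query lower bounds for specific families. We do not prove that a particular game such as hold'em has an unremovable watermark. We also do not determine which equilibrium is selected by the decaying perturbations of Kim and Sandholm (2026).

## Conclusions and Future Research

We gave one attack against all watermarks on accurate solvers of 2p0s games. It erases lossless watermarks exactly, and delays detection of lossy ones for a number of plays that is nearly optimal in the worst case. We also showed that, in some games, off-path beliefs protect a lossless watermark on a fixed equilibrium. Two natural next steps are to reduce the attack's dependence on the width and to measure how much protection off-path beliefs offer in games that people play.

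## A Omitted Proofs

### A.1 Proof of Proposition 1

We use the following consequence of convexity. If $z,z',z''\in P$, $z'=z+\beta(z-z'')$ with $\beta\ge0$, and $f(z'')\le f(z)+2\eta$, then
$$f(z)\le f(z')+2\beta\eta.\tag{1}$$

First evaluate any point of $P$. Then maintain an ellipsoid, initially the ball of radius $\sqrt d$. In each round, use coordinates in which it is the unit ball.

To *cut* along a unit vector $w$ is to discard $\{z':\langle w,z'\rangle>1/(2d)\}$ and take the smallest ellipsoid containing the remainder. This standard shallow cut multiplies the volume by $1-\Omega(1/d)$ (Grötschel, Lovász, and Schrijver 1988, Section 3.3).

Put $r=1/(4d)$ and $\kappa=1/(17d^3)$. If the ball of radius $r$ is not contained in $P$, an inequality of $P$ gives a cut that discards no point of $P$. Otherwise, evaluate the $2d$ points $\pm re_l$, and let $z$ be one with the largest answer. Repeat these steps:

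1. If $\|z\|\le r/(2\sqrt d)$, halt the whole procedure.
2. Put $w=z/\|z\|$. Evaluate the *base points* $(1-\kappa)z\pm\sqrt{\kappa-\kappa^2}\,\|z\|\,e$, for $e$ in an orthonormal basis of $w^\perp$.
3. If some base point has a larger answer than $z$, replace $z$ by it. Otherwise cut along $w$ and end the round.

Base points have norm $\sqrt{1-\kappa}\,\|z\|$, so a round uses $O(d^4\log d)$ evaluations.

*Suppose step 3 cuts.* Then $f\le f(z)+2\eta$ on the convex hull of the base points. Write a discarded point of $P$ as $z'=z+aw+e'$, where $a\in[1/(4d),1]$, $e'\perp w$, and $\|e'\|\le1$. Put
$$\beta=\frac{a}{\kappa\|z\|}\le136d^{4.5},\qquad z''=(1-\kappa)z-e'/\beta.$$
Then $z'=z+\beta(z-z'')$. Since $16d^3\kappa\le1-\kappa$,
$$\|e'/\beta\|\le4d\kappa\|z\|\le\sqrt{(\kappa-\kappa^2)/d}\,\|z\|,$$
so $z''$ lies in that hull. By (1), $f(z)\le f(z')+272d^{4.5}\eta$.

*Suppose step 1 halts.* The answer at $z$ is at least the answers at all $\pm re_l$. Hence $f\le f(z)+2\eta$ on their hull, which contains the ball of radius $r/(2\sqrt d)$ about $z$. Applying (1) with $\beta\le16d^{1.5}$ gives the same bound for every $z'\in P$ in the ellipsoid.

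Let $z^*$ minimize $f$, and put $P^*=z^*+(\eta/R)(P-z^*)$. On $P^*$, we have $f\le\min f+\eta$. Run for $O(d^2\log(2dR/\eta))$ rounds, enough to make the ellipsoid smaller in volume than $P^*$.

Either a point of $P^*$ is discarded, or the procedure halts with $P^*$ in the ellipsoid. In both cases, some evaluated point has value at most $\min f+(272d^{4.5}+1)\eta$. Returning the point with the smallest answer gives both claimed bounds. ∎

### A.2 Proof of Proposition 2

Player 2's information sets below distinct private states are disjoint. Therefore,
$$V_s(p,q)=\max_\sigma\sum_jq_j\,g_j(p,\sigma).$$
Represent $\sigma$ by its sequence-form plan with initial weights $p$. The pairs of a range and a plan form a convex cone, and $g_j$ is a minimum of linear functions on it. Thus $V_s$ is concave in $p$ and convex in $q$. By the minimax theorem,
$$W_t(x,y)=\max_\sigma\min_{j'}\left[\frac{g_{j'}(p^x,\sigma)}{\mu_{j'}}-y_{j'}\right].\tag{2}$$

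If $\sigma$ plays $x$ at $s$ and continues with $\sigma_t$ at each child $t$, the definitions give
$$g_j(p,\sigma)=\min_b\sum_{\pi(j')=(j,b)}g_{j'}(p^x,\sigma_{t(j')}),\qquad \sum_{\pi(j')=(j,b)}m_{j'}(p^x)=m_j.\tag{3}$$
In particular, $|g_{j'}|\le m_{j'}(p^x)\le\mu_{j'}$, and every belief state queried by the algorithm has mass at most one.

The objective defining $W_t$ therefore lies in $[-2,2]$. It is convex in $\lambda$ and concave in $(x,y)$. It follows that $\Phi$ is concave and varies by at most $6K$.

Take a strategy attaining $v$. Let $x$ be its first move and put $y_{j'}=g_{j'}/\mu_{j'}$. By (2), every $W_t(x,y)\ge0$. By (3), $\Phi(x,y)\ge0$. Hence $\max\Phi\ge0$.

Proposition 1 computes each $W_t$ within $\Lambda\eta$, and thus $\Phi$ within $K\Lambda\eta$. Its outer application returns $(x,y)$ with $\Phi(x,y)\ge-K\Lambda^2\eta$. At this point,
$$W_t-2\Lambda\eta\le\widehat W_t-\Lambda\eta\le W_t.$$
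The upper bound and (2) show that $v'$ is attainable. The lower bound gives
$$\sum_{\pi(j')=(j,b)}v'_{j'}\ge v_j-(K\Lambda^2+2K\Lambda)\eta\,m_j\ge v_j-\frac{\tau}{4H}m_j.$$
For an omitted $j$, the inequality holds because attainability gives $v_j\le0$. ∎

### A.3 Proof of Theorem 1

*Part a).* By Proposition 1, one move calls Estimate at most $E=\operatorname{poly}(K,\log(2H/\tau))$ times. Set
$$\rho=\frac{\tau}{4(H+1)},\qquad N=\left\lceil\frac{32}{\eta^2}\ln\frac{2E}{\rho}\right\rceil,\qquad Q=(HE+1)N.$$
The remaining work needs only the chance weights at the current public state and its children. These are updated along the play.

*Part b).* Twice a coin has conditional mean within $\eta/2$ of the value. By the Azuma–Hoeffding inequality, an estimate has error above $\eta$ with conditional probability at most $2e^{-N\eta^2/32}\le\rho/E$. So all estimates in a move are accurate with conditional probability at least $1-\rho$.

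The computation of $(x,v')$ depends on the play only through its public history. We may therefore imagine running it along every public branch, copying the evaluator's state at each branching. This produces a random strategy of Player 1 with the same distribution of play.

Fix a strategy of Player 2, and put $\delta=\tau/(4H)+2\rho$. We claim that, if $v$ is attainable at $(s,p)$ and at most $h$ moves remain, then
$$\sum_ip_i\,c(i,j)\,\mathbb E[u\mid s,i,j]\ge v_j-h\delta m_j\quad\text{for every }j,$$
where the expectation includes future coins.

At a terminal state, this follows from attainability. Otherwise, if the current estimates are accurate, Proposition 2, the induction hypothesis, and (3) give the lower bound
$$v_j-\left(\frac{\tau}{4H}+(h-1)\delta\right)m_j$$
for each action $b$. If they are not, the left side is still at least $-m_j\ge v_j-2m_j$. Averaging proves the claim.

At the root, with probability at least $1-\rho$, the initial $v$ is attainable and within $2\eta$ of the value. The total loss is at most $2\eta+H\delta+2\rho\le\tau$.

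*Part c).* Let the *ideal agent* run Algorithm 1 with an evaluator that returns exact values. It is independent of the key, so it is flagged with probability at most $\alpha$.

Consider the record of the key, the detector's randomness, all coins, and all moves in the $n$ plays. The raw evaluator answers are excluded. Each query is determined by the preceding record. The real and ideal records differ only in the conditional distributions of the coins.

An ideal coin has mean $a\in[-1/2,1/2]$, and the corresponding real coin has mean $a'$ with $|a'-a|\le\epsilon/2$. Its likelihood ratio has conditional second moment
$$1+\frac{(a'-a)^2}{1-a^2}\le1+\frac{\epsilon^2}{3}$$
under the ideal distribution. There are at most $nQ$ coins, so the likelihood ratio $\mathcal L$ of the whole record satisfies $\mathbb E_{\rm ideal}\mathcal L^2\le e^{nQ\epsilon^2/3}$. By Cauchy–Schwarz,
$$\Pr_{\rm real}(\text{flag})-\Pr_{\rm ideal}(\text{flag})=\mathbb E_{\rm ideal}[(\mathcal L-1)\mathbf 1_{\rm flag}]\le\sqrt{\alpha\left(e^{nQ\epsilon^2/3}-1\right)}.\qquad∎$$

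### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, set $\epsilon=0$. If the answers are exact values, they are already independent of the key. Estimate can then return the mass times a single answer, so $HE+1$ calls suffice.

For Corollary 2, the ranges are scalars and do not affect the subgame. One self-play of the profile from $s$ is therefore an $\epsilon$-evaluator. ∎

### A.5 Proof of Theorem 2

Put
$$L=\lfloor\log_2(1/\epsilon)\rfloor,\qquad B=\lceil4\tau/\epsilon\rceil,\qquad n=\left\lceil64B^2\left(7+\sqrt{2\ln(1/\alpha)}\right)^2\right\rceil.$$
Let $C$ and $M$ be the least powers of two with $C\ge50n^2$ and $M\ge100L(T+n)$.

*The game.* Chance draws a uniform position $c\in[C]$. Player 1 then descends an $M$-ary tree of depth $L$. Player 2 has no choices. All moves are encoded in binary, which gives the stated width and depth.

Every internal vertex of each $M$-ary tree has an independent, uniformly chosen *marked* child. A leaf's *score* is the $L$-bit number whose $l$th most significant bit records whether step $l$ took the marked child. Each position has an independent uniform *cap* $a_c\in\{1,\dots,2^L-1\}$. The payoff is $\epsilon\min(\text{score},a_c)$.

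*The watermark.* The key has a fair bit $k_c$ for each position. The agent plays optimally for the caps $\tilde a_c=a_c-k_c$, breaks ties to the left, and reports values for those caps. It loses at most $\epsilon$ from any node, so it is an $\epsilon$-solver.

*The detector.* Let $\ell_c=a_c-\text{payoff}/\epsilon$ for a play at position $c$. The detector flags if the $n$ positions are distinct and
$$S=\sum_{c\text{ played}}(2k_c-1)\frac{\min(\ell_c,B)}{B}\ge\sqrt{2n\ln(1/\alpha)}.$$
For a key-independent agent, the signs are independent and fair given the plays. Hoeffding's inequality proves soundness.

*The thief learns only the reduced caps.* Define a *pruned game* from the top down. Whenever the bits on the path to a vertex equal the leading bits of $\tilde a_c$, and the next bit of $\tilde a_c$ is zero, erase that vertex's mark. All its children then receive bit zero. No pruned score exceeds $\tilde a_c$. Pay $\epsilon$ times the pruned score, and answer queries by optimal play with ties broken to the left.

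The real and pruned answers agree at every node that is not at or below a child whose mark was erased. Indeed, a vertex whose bits match the leading bits of $\tilde a_c$ has reported value $\epsilon\tilde a_c$ in both games. So do all children of a vertex whose mark was erased. Below a vertex whose bits form a smaller number, the games are identical. Leaves with score at most $\tilde a_c$ have the same payoff in both.

The erased marks are uniform and independent of the pruned game. Run the thief on the pruned game, with the same randomness and query limit. Each query or played leaf has at most $L$ ancestors with erased marks. Thus the real and pruned runs coincide except with probability $L(T+n)/M\le1/100$. Positions repeat with probability at most $1/100$.

*The signal.* Let $d_c\ge0$ be $\tilde a_c$ minus the score played in the pruned run. If the runs coincide, $\ell_c=d_c+k_c$.

Condition on the reduced caps and on a pruned run with distinct positions. The key bits remain independent. They are fair except when $\tilde a_c=0$, which forces $k_c=1$, or $\tilde a_c=2^L-1$, which forces $k_c=0$. Call a position of the last kind *extreme*. The term
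$$(2k_c-1)\min(d_c+k_c,B)/B$$
has conditional mean at least $\mathbf 1[d_c<B]/(2B)$ at every other position, and is always at least $-1$.

A position is extreme with probability at most $2^{-L}\le2\epsilon$. Given distinct positions, at most $2\epsilon n+2\sqrt n$ plays are extreme, except with probability $e^{-8}$.

If the thief has exploitability at most $\tau$, then in the real run $\ell_c$ has conditional mean at most $\tau/\epsilon$. So $\ell_c<B$ has conditional probability at least $3/4$. Except with probability $e^{-n/8}$, this occurs in at least $n/2$ plays.

When all these events hold, the conditional mean of the sum is at least
$$\frac{n}{4B}-\frac32\left(2\epsilon n+2\sqrt n\right)\ge\frac{n}{8B}-3\sqrt n,$$
since $\epsilon B\le5\tau\le1/24$. The sum falls more than $4\sqrt n$ below its conditional mean with probability at most $e^{-8}$. By the choice of $n$, the thief is otherwise flagged. The exceptional probabilities total less than $1/10$. ∎

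### A.6 Proof of Theorem 3

*The game.* Player 2 privately sees a fair bit $\theta$. She either stops, for payoff zero, or publicly names a challenge $c\in[n]$ in one move. Player 1 picks one of $M$ cells by binary moves, and then one of four actions $a_0,a_1,d_0,d_1$.

Each challenge has two independent uniform cells $m_{c,0}$ and $m_{c,1}$. Player 1's payoffs are the following numbers divided by six.

| Choice | $\theta=0$ | $\theta=1$ |
|---|---|---|
| $a_0$ in cell $m_{c,0}$ (*solution 0*) | $3$ | $1$ |
| $a_1$ in cell $m_{c,1}$ (*solution 1*) | $1$ | $3$ |
| $d_0$ in any cell | $2$ | $-6$ |
| $d_1$ in any cell | $-6$ | $2$ |
| Anything else | $-6$ | $-6$ |

*Part a).* The key has a fair bit $k_c$ for each challenge. Player 2 stops. Her type $k_c$ trembles to challenge $c$ nineteen times as often as her other type. Player 1 therefore assigns probability $19/20$ to $\theta=k_c$ throughout that challenge.

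Under this belief, in the units of the table, solution $k_c$ earns $2.9$, action $d_{k_c}$ earns $1.6$, solution $1-k_c$ earns $1.1$, and all other choices earn less.

Player 1 moves toward $m_{c,k_c}$ while it is reachable, and otherwise moves left. He plays $a_{k_c}$ in that cell and $d_{k_c}$ in every other cell. This is optimal at all his information sets. Stopping is strictly optimal for both types of Player 2. Thus the profile is a sequential equilibrium, and the value is zero.

*Part b).* In play $c$, the detector names challenge $c$, regardless of $\theta$. Let $n_G$ count the plays ending in solution $k_c$, and $n_R$ those ending in solution $1-k_c$. It flags if
$$n_G-n_R\ge\sqrt{2n\ln(1/\alpha)}.$$
For a key-independent agent, given the plays, the left side is a sum of at most $n$ independent fair signs. This proves soundness.

*Part c).* Averaged over $\theta$, a solution pays $1/3$ and every other choice pays at most $-1/3$. A thief with exploitability at most $1/6$ must therefore play a solution with conditional probability at least $1/4$ in each play. Except with probability $e^{-n/32}$, we get $n_G+n_R\ge n/8$.

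Give the thief the key and all cells $m_{c,k_c}$. These determine the profile and the beliefs. They also determine every query answer, except for the payoffs of $a_{1-k_c}$ within a cell, since the profile never takes that action. Each query or play therefore tests at most one guess for one hidden cell $m_{c,1-k_c}$.

There are at most $T'=nM/2^{13}+n\le nM/2^{12}$ guesses. Each of the first $M/2$ guesses at a challenge newly finds its cell with conditional probability at most $2/M$. At most $2T'/M$ challenges receive more guesses. Hence
$$\mathbb E\,n_R\le4T'/M\le n/1024,$$
and $n_R\le n/32$ except with probability $1/32$.

Outside these exceptions, $n_G-n_R\ge n/16\ge\sqrt{2n\ln(1/\alpha)}$. Finally, $e^{-n/32}+1/32<1/10$. ∎

### A.7 Proof of Proposition 3

Let $n=\lceil96^2(1+\sqrt{2\ln(1/\alpha)})^2\rceil$. As before, Player 2 stops and the key has a fair bit $k=k_c$ for each challenge. Choose trembles that give belief $2/3$ to $\theta=k$. For a cell with payoffs $G_0,G_1$, put
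$$U=\frac{2G_k+G_{1-k}}{\sqrt5},\qquad Z=\frac{2G_{1-k}-G_k}{\sqrt5}.$$
These are independent Gaussians of variance $1/(2\ln M)$. Player 1 always moves toward the reachable cell with the largest $U$, which is optimal under his belief.

With probability $1-o(1)$, all payoffs lie in $[-2,2]$, and the best cell of each challenge has $U=1+o(1)$ and $Z=o(1)$. It then pays at least $1/\sqrt5-o(1)>1/4$ against both types. On this event, the profile is a sequential equilibrium with value $1/4$.

The detector names each challenge once. Let $X_c=G_k-G_{1-k}$ at the cell played. It flags if all payoffs lie in $[-2,2]$ and $\sum_cX_c\ge4\sqrt{2n\ln(1/\alpha)}$. Flipping $k_c$ flips the sign of $X_c$, so Hoeffding's inequality proves soundness.

Give the thief the key and every $U$. Then $T=M^{1/2000}$ queries and $n$ plays reveal $Z$ for at most $2T+2n$ cells: at most two per query within a challenge, one per play, and the $n$ best cells. Each newly revealed $Z$ is a fresh Gaussian, and exceeds $1/36$ in absolute value with probability at most $2M^{-1/1296}$. So, with probability $1-o(1)$, every played cell satisfies
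$$X_c=\frac{G_0+G_1}{3}-\frac{2\sqrt5}{3}Z\ge\frac{G_0+G_1}{3}-\frac1{24}.$$

If the thief has exploitability at most $1/8$, then $G_0+G_1$ has conditional mean at least $1/4$ in each play. By the Azuma–Hoeffding inequality, its sum is at least $n/4-12\sqrt n$ except with probability $e^{-4.5}$. Then $\sum_cX_c\ge n/24-4\sqrt n$, which reaches the threshold by the choice of $n$. ∎
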